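\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Asymptotic Fair Division: Between Goods and Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ agents have random additive utilities, the threshold number of items for envy-freeness is $\Theta(n\log n/\log\log n)$ for goods and $\Theta(n)$ for chores.
We determine the threshold for mixtures of the two.
Suppose that the utilities are drawn independently from a fixed distribution on an interval around zero, with density bounded above and away from zero.
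We show that the threshold is $\Theta(\log n)$, $\Theta(n)$, or $\Theta(n\log n/\log\log n)$ according to whether the mean is negative, zero, or positive.
Thus, a mixture can require exponentially fewer items than either goods or chores alone.
For a negative mean, we identify the multiples of $\log n$ at which an envy-free allocation is likely to exist, apart from finitely many boundary values; existence can appear and disappear repeatedly as items are added.
We also locate the threshold up to a factor of $O(\sqrt{\log\log n})$ when the mean tends to zero, and find its exponent when goods occur with probability $n^{-x}$, where $0<x<1$ and $1/x$ is not an integer.
\end{abstract}

\section{Introduction}

Many allocation problems involve items that some participants welcome and others would rather avoid.
A course can be a pleasure to teach for one lecturer and a burden for her colleague, and an inherited house can be an asset to one heir and a liability to another \citep{BMSY17,ACIW22}.
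A basic requirement in such problems is \emph{envy-freeness}: every agent should like her own bundle at least as much as any other bundle.
Since this requirement cannot always be met with indivisible items, one would like to know when it can be met in a typical instance.

\citet{DGKPS14} initiated the study of this question for $n$ agents and $m$ \emph{goods} with random utilities, and proved that $m=\Omega(n\log n)$ suffices with high probability.
\citet{MS20,MS21} showed that the threshold is $\Theta(n\log n/\log\log n)$, although $m\ge 2n$ is enough when $n$ divides $m$.
The obstacle is the remainder, since an agent who receives an additional good attracts envy.
\citet{MS25} then found that this obstacle disappears for \emph{chores}, for which the threshold is $\Theta(n)$.
They left open what happens when goods and chores are combined.

To our knowledge, the existing results for this combination come from work on arbitrary valuations with randomly renamed items.
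\citet{BHPV24} treated two agents, and \citet{M26} proved existence for any number of agents when $n$ divides $m$ and $m=\omega(n^{360})$.
For independent additive utilities, the arguments for goods extend readily to $m=\Omega(n\log n)$, and to $m\ge 2n$ divisible by $n$.
None of this identifies the threshold, which one might expect to lie between those for chores and goods.
In this paper, we determine the threshold and show that it can lie far below both.

\subsection{Our Contributions}

We assume that utilities are additive and drawn independently from a distribution $\cD$ with support $[a,b]\subseteq[-1,1]$, mean $\mu$, and variance $\sigma^2$.
As in earlier work, $\cD$ is \emph{PDF-bounded}: its density on $[a,b]$ lies between two positive constants.
We call $\cD$ \emph{mixed} if $a<0<b$.
Every item must be allocated, and bundles may be empty.
We say that \emph{the threshold is $\Theta(f(n))$} if there are constants $c,C>0$ such that an envy-free allocation exists with high probability whenever $m\ge Cf(n)$, and fails to exist with high probability for some $m=m(n)\ge cf(n)$.

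Our main result is that the order of the threshold depends only on the sign of the mean.

\begin{theorem}\label{thm:main}
For any fixed mixed PDF-bounded distribution, the threshold is
\[
\Theta(\log n)\ \text{ if }\mu<0,\qquad
\Theta(n)\ \text{ if }\mu=0,\qquad
\Theta\!\left(\frac{n\log n}{\log\log n}\right)\ \text{ if }\mu>0.
\]
In each case, the upper bound is attained by a randomized polynomial-time algorithm.
\end{theorem}

We derive Theorem~\ref{thm:main} from a stronger statement, in which $\cD$ may vary with $n$.
It describes how each of the three regimes passes into the next.

\begin{theorem}\label{thm:uniform}
Let $\cD=\cD_n$ be PDF-bounded with $b\ge\gamma$ for a constant $\gamma>0$.
There are $c,C>0$, depending only on $\gamma$ and the density bounds, for which the following hold with high probability.
\begin{itemize}
\item[(a)] Let $\mu\le0$ and $\Lambda=\min\{\log n/\mu^2,\,n\}$.
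An envy-free allocation exists if $m\ge C\Lambda$, and none exists if $m\le c\Lambda$.
\item[(b)] Let $\mu>0$, $z=\mu\sqrt n/\sigma$, and
\[
\Lambda_d=n\cdot\min\left\{(1+z)^d e^{z^2/2},\ \frac{\log n}{\log\log n}\right\}.
\]
An envy-free allocation exists if $m\ge C\Lambda_2$.
None exists if $m\le n/2$, or if $m\le c\Lambda_1$ and $(m\bmod n)\in[n/4,3n/4]$.
\end{itemize}
In both parts, the allocation can be found in randomized polynomial time.
\end{theorem}

The ratio $\Lambda_2/\Lambda_1$ is always $O(\sqrt{\log\log n})$, and it is bounded outside the range $\omega(1)\le z\le O(\sqrt{\log\log n})$.

For a fixed negative mean, we can determine the constants as well.
Let $X_1,X_2,\dots$ be independent samples from $\cD$, and define
\[
I_k=-\log\inf_{\theta\ge0}\E\left[e^{\theta\max\{X_1,\dots,X_k\}}\right].
\]
If $\cD$ is mixed and $\mu<0$, then $0<I_1<\infty$, and $I_k=0$ for all large $k$.
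We interpret $k/0$ as $\infty$.

\begin{theorem}\label{thm:windows}
Fix a mixed PDF-bounded distribution with $\mu<0$, and suppose that $m/\log n\to\lambda\in(0,\infty)$.
\begin{itemize}
\item[(a)] If $k/I_1<\lambda<k/I_k$ for some $k\ge1$, then an envy-free allocation exists with high probability.
\item[(b)] If $\lambda\notin[k/I_1,\,k/I_k]$ for every $k\ge1$, then with high probability none exists.
\end{itemize}
\end{theorem}

For suitable uniform distributions, arbitrarily many of these intervals are pairwise disjoint, so existence alternates with non-existence as $m$ grows.
The logarithmic threshold is also compatible with efficiency.
An allocation is \emph{fractionally Pareto optimal} if no fractional allocation makes some agent better off and no agent worse off.

\begin{theorem}\label{thm:po}
For any fixed mixed PDF-bounded distribution with $\mu<0$, there is a constant $C$ such that if $m\ge C\log n$, a polynomial-time algorithm finds an envy-free and fractionally Pareto optimal allocation with high probability.
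\end{theorem}

At mean zero, which includes the uniform distribution on $[-1,1]$, the threshold has the same order as for chores.
However, its constant is strictly larger: any number $m\ge2n$ of chores suffices \citep{MS25}, whereas for mixtures we have the following.

\begin{theorem}\label{thm:zero}
Fix a PDF-bounded distribution with $\mu=0$.
If $m\le2n-\log^2n$ or $2n<m\le2.2n$, then with high probability no envy-free allocation exists.
\end{theorem}

The value $m=2n$ must be excluded, because the algorithm of \citet{MS20} produces bundles of equal size and so is unaffected by shifting the utilities.

Finally, we examine how the threshold falls from $\Theta(n)$ to $\Theta(\log n)$ as goods are introduced among chores.
When $b$ is small, an agent regards an item as a good with probability $\Theta(b)$.

\begin{theorem}\label{thm:rare}
Fix $x\in(0,1)$ such that $1/x$ is not an integer, and let $s=\lceil1/x\rceil$.
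Let $\cD=\cD_n$ be PDF-bounded with $b=n^{-x+o(1)}$, and define
\[
\psi=\begin{cases}
\frac{sx-1}{s-1}&\text{if $s$ divides $m$;}\\[3pt]
\max\left\{\frac{sx-1}{s-1},\ x-\frac1{s+1}\right\}&\text{otherwise.}
\end{cases}
\]
For any constant $\eps>0$, with high probability, an envy-free allocation exists if $m\ge n^{\psi+\eps}$ and does not exist if $m\le n^{\psi-\eps}$.
\end{theorem}

The exponent is not monotone in $x$.
For instance, $\lceil n^{0.2}\rceil$ items suffice when $x=0.51$ but not when $x=0.49$.
Table~\ref{tab:summary} illustrates our results on a family of distributions that leads from chores to goods.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Value of $b$ & Threshold & Reference\\
\midrule
$0$ (chores) & $\Theta(n)$ & \citet{MS25}\\
$n^{-x}$, with $0<x<1$ and $1/x\notin\mathbb Z$ & $n^{\psi+o(1)}$ & Theorem~\ref{thm:rare}\\
constant in $(0,1/2)$ & $\Theta(\log n)$ & Theorem~\ref{thm:main}\\
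$1/2-\delta$, with $0<\delta\le 1/4$ & $\Theta(\min\{\log n/\delta^2,n\})$ & Theorem~\ref{thm:uniform}\\
$1/2+O(1/\sqrt n)$ & $\Theta(n)$ & Theorem~\ref{thm:uniform}\\
constant in $(1/2,1)$ & $\Theta(n\log n/\log\log n)$ & Theorem~\ref{thm:main}\\
$1$ (goods) & $\Theta(n\log n/\log\log n)$ & \citet{MS20,MS21}\\
\bottomrule
\end{tabular}
\caption{Thresholds for envy-freeness when utilities are uniform on $[b-1,b]$.}
\label{tab:summary}
\end{table}

\subsection{Overview of Proofs}

The reason that mixtures behave differently is that a bundle can be a good for its owner and a chore for everyone else.
Such a bundle creates no envy, whatever its size.
The mean governs how hard it is to form one.

\begin{itemize}
\item \underline{Negative mean}.
A fixed bundle of $\Omega(\log n)$ items is likely to be a chore for all agents.
We therefore let a small coalition take everything, with each item going to the member who values it most.
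In Theorem~\ref{thm:windows}, $k$ is the size of the coalition.
The condition $\lambda>k/I_1$ makes its bundles large enough to deter outsiders, while $\lambda<k/I_k$ ensures that some coalition is willing to take all of the items.
We prove the latter by a second moment argument under a tilted distribution.

\item \underline{Zero mean}.
A fixed large bundle is now a good for about half of the agents.
Nevertheless, we can \emph{select} a bundle of prescribed size $\Theta(n)$ that is a chore for all agents but one.
This amounts to satisfying $n-1$ random linear inequalities with Boolean variables, a version of the \emph{binary perceptron} problem \citep{KM89,KR98}.
The selected bundle absorbs the remainder, and the other agents receive equally many items through matchings.

\item \underline{Positive mean}.
We show that almost all bundles in an envy-free allocation must have the same size.
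The remainder must then go into a few large bundles that almost nobody wants.
Once $z$ is large, too few items have a negative average utility for this to be possible.
\end{itemize}

When goods are rare, $s$ is the smallest size at which a bundle is typically a chore for everyone.
We seek a partition of the items into sets of this size, each wanted by exactly one agent, which is a perfect matching in a random hypergraph.
If $s$ does not divide $m$, a set of size $s+1$ is needed too, and this accounts for the second exponent in Theorem~\ref{thm:rare}.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of agents and a set $M$ of $m\ge1$ items.
Agent $i$ has utility $u_i(j)$ for item $j$ and utility $u_i(S)=\sum_{j\in S}u_i(j)$ for $S\subseteq M$.
An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles.
It is \emph{envy-free} if $u_i(A_i)\ge u_i(A_{i'})$ for all $i,i'\in N$.
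We call it \emph{exclusive} if every nonempty bundle has positive utility for its owner and negative utility for all other agents.
Exclusive allocations are envy-free.
By additivity, the agent-by-agent union of envy-free allocations of disjoint sets of items is also envy-free.

The utilities $u_i(j)$ are independent samples from $\cD$, and we ignore ties, which have probability zero.
The density of $\cD$ lies in $[\alpha,\beta]$ throughout its support $[a,b]\subseteq[-1,1]$, where $0<\alpha\le1\le\beta$.
Even when $\cD$ depends on $n$, the constants $\alpha$ and $\beta$ do not.
The upper bound on the density implies
\[
b-a\ge1/\beta,\qquad b-\mu\ge1/(2\beta),\qquad\sigma^2\ge1/(12\beta^2).
\]
Whenever we assume $b\ge\gamma$, we take $\gamma\le1/\beta$ without loss of generality, so that $[b-\gamma,b]\subseteq[a,b]\cap[0,1]$.
We write $\mu_-=\max\{0,-\mu\}$.
Algorithms may know $\cD$ and draw samples from it.

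Logarithms are natural, and ``with high probability'' means with probability $1-o(1)$ as $n\to\infty$.
We always take $n$ to be sufficiently large.
The letters $c$ and $C$ denote positive constants that may differ between statements.

\subsection{Concentration Inequalities}

We use the inequalities of Chernoff, Hoeffding, Azuma, and McDiarmid, as well as concentration for sums of independent subgaussian variables, in their standard forms \citep{BLM13}.
We also need two versions of the Berry--Esseen theorem; see, e.g., \citet{CGS11}.
Let $\Phi$ be the standard normal distribution function, and recall that $\Phi(-z)=\Theta(e^{-z^2/2}/(1+z))$ for $z\ge0$.

\begin{lemma}[Berry--Esseen]\label{lem:be}
Let $Z$ be the standardized sum of $\ell$ i.i.d.\ random variables in $[-1,1]$ with variance $\sigma^2$.
Then $\sup_t|\Pr[Z\le t]-\Phi(t)|$ and $\int_{-\infty}^{\infty}|\Pr[Z\le t]-\Phi(t)|\,dt$ are both $O(1/(\sigma\sqrt\ell))$.
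\end{lemma}

\begin{lemma}\label{lem:sums}
Let $S_\ell$ be a sum of $\ell\ge1$ independent samples from $\cD$.
\begin{itemize}
\item[(a)] For $t>0$, we have $\Pr[S_\ell\ge\ell b-t]\le(\beta t)^\ell/\ell!\le(e\beta t/\ell)^\ell$.
\item[(b)] If $b\ge\gamma$, then $\Pr[S_\ell>0]\ge c\exp(-C\ell\mu_-^2)$.
\item[(c)] If $b\ge\gamma$, $\mu\ge0$, and $s\in\{0,\dots,\ell-1\}$, then $\Pr[S_\ell>sb]\ge(c/(s+1))^{s+1}$.
\end{itemize}
Here $c\le 1$ and $C$ depend only on $\alpha,\beta,\gamma$.
\end{lemma}

\begin{proof}
For (a), the distances of the samples from $b$ have joint density at most $\beta^\ell$ and must lie in a simplex of volume $t^\ell/\ell!$.

For (b), suppose first that $\ell\mu_-^2\le1$.
The probability is at least $\Phi(-1/\sigma)-O(\ell^{-1/2})$ by Lemma~\ref{lem:be}, and it is also at least $(\alpha\gamma)^\ell$.
Hence it is bounded below by a positive constant.
In general, split the sum into at most $1+2\ell\mu_-^2$ blocks of length at most $1/\mu_-^2$, and require every block to be positive.

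For (c), require each of the first $s+1$ samples to exceed $b-\gamma/(s+1)$, and apply (b) to the remaining samples, if any.
\end{proof}

\subsection{Matchings and Rounding}

We rely on the following three known results.

\begin{lemma}[\citealp{ER64}; see \citealp{JLR00}, Section 4.1]\label{lem:er}
If each edge of $K_{n,n}$ is kept independently with probability $p\ge10\log n/n$, then a perfect matching remains with probability $1-O(n^{-2})$.
\end{lemma}

The next result extends the solution of Shamir's problem by \citet{JKV08}.
It is due to \citet{KLS14} for $s=2$, and to \citet{KKKOP24} and \citet{PSSS22} for $s\ge3$.

\begin{lemma}\label{lem:shamir}
Fix $s\ge2$.
Let $H$ be an $s$-uniform hypergraph on $v$ vertices, where $s$ divides $v$, such that every set of $s-1$ vertices lies in at least $2v/3$ edges.
If each edge is kept independently with probability $p=\omega(\log v/v^{s-1})$, then a perfect matching remains with probability $1-o(1)$ as $v\to\infty$.
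\end{lemma}

The last result follows from the theorems of \citet{S85} and \citet{LSV86}, and was made algorithmic by \citet{B10} and \citet{LM15}.

\begin{lemma}\label{lem:round}
There is an absolute constant $C_0$ such that for any $B\in[-2,2]^{n\times q}$ and $x\in[0,1]^q$, some $x'\in\{0,1\}^q$ satisfies $\|B(x-x')\|_\infty\le C_0\sqrt n$.
Such an $x'$ can be found in randomized polynomial time.
\end{lemma}

\section{Negative Mean}

In this section, we prove Theorems~\ref{thm:windows} and~\ref{thm:po}, along with two ingredients of Theorem~\ref{thm:uniform}.

\subsection{Non-Existence}

If $m<n$, some bundle is empty.
In an envy-free allocation, every agent must then have nonnegative utility, and an agent with an empty bundle cannot value any bundle positively.
Our first lower bound applies to either sign of $\mu$.

\begin{lemma}\label{lem:few}
Let $b\ge\gamma$.
There is a constant $c>0$ such that if $m\le n/2$ and $m\mu_-^2\le c\log n$, then with high probability no envy-free allocation exists.
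\end{lemma}

\begin{proof}
For small $c$, Lemma~\ref{lem:sums}(b) gives $\Pr[u_i(M)>0]\ge2/\sqrt n$.
So with high probability, at least $\sqrt n$ agents have $u_i(M)>0$.
Each of them values some bundle positively, and must therefore receive a nonempty bundle.

Fix an allocation with at least $\sqrt n$ nonempty bundles.
At least $\sqrt n/2$ of these have size $\ell\le2m/\sqrt n$, so that $\ell\mu_-^2\le1$.
There are at least $n/2$ agents with empty bundles.
By Lemma~\ref{lem:sums}(b), each such agent values each such bundle positively with probability $\Omega(1)$, and these events are independent.
The allocation is thus envy-free with probability $\exp(-\Omega(n^{3/2}))$.
A union bound over at most $n^m\le e^{n\log n}$ allocations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:windows}(b)]
Choose $\eps\in(0,1/2)$ with $\lfloor\lambda I_1/(1-2\eps)\rfloor=\lfloor\lambda I_1\rfloor$.
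Since $0$ is interior to the support, Cram\'er's theorem gives $\ell^{-1}\log\Pr[S_\ell>0]\to-I_1$.
Hence $\Pr[S_\ell>0]\ge ce^{-(1+\eps)I_1\ell}$ for all $\ell\ge1$, where $c$ depends on $\eps$ and $\cD$.

It follows that a nonempty set of at most $(1-\eps)\log n/I_1$ items is valued positively by $\Omega(n^{\eps^2})$ agents in expectation.
By the Chernoff bound and a union bound over $2^m=n^{O(1)}$ sets, with high probability every such set is valued positively by more than $m$ agents.
In any allocation, one of these agents has an empty bundle.
Thus, every nonempty bundle of an envy-free allocation has more than $(1-\eps)\log n/I_1$ items, and the number $k$ of nonempty bundles satisfies $k\le\lambda I_1$.

For each such $k$, the hypothesis implies $\lambda I_k>k$.
The set $K$ of owners of the nonempty bundles satisfies
\[
\sum_{j\in M}\max_{i\in K}u_i(j)\ge\sum_{i\in K}u_i(A_i)\ge0.
\]
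By the exponential Markov inequality, the probability that the left-hand side is nonnegative for some $K$ of size $k$ is at most $n^ke^{-mI_k}=o(1)$.
Summing over the finitely many values of $k$ completes the proof.
\end{proof}

\subsection{Existence}

For a coalition $K\subseteq N$, let $A^K$ be the allocation that gives each item to the member of $K$ who values it most.
The case $K=N$ is the rule of \citet{DGKPS14}.
Note that the next lemma allows $b$ to tend to zero.

\begin{lemma}\label{lem:coalition}
Suppose that $\mu<0<b$, and fix a coalition $K$ of size $k\ge4/(\alpha b)$.
If $m\ge40k\log n/\mu^2$, then $A^K$ is exclusive with probability $1-O(n^{-4})$.
\end{lemma}

\begin{proof}
Except with probability $ke^{-m/(8k)}\le n^{-4}$, every member of $K$ receives at least $m/(2k)\ge20\log n/\mu^2$ items.
Condition on such an allocation; utilities for different items remain independent.
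Fix $i\in K$ and let $\ell=|A^K_i|$.

For $j\in A_i^K$, the value $u_i(j)$ is distributed as the maximum of $k$ samples.
So $\Pr[b-u_i(j)>y]\le e^{-\alpha ky}$ for $y\ge0$, which gives $\E[e^{\alpha k(b-u_i(j))/2}]\le2$.
By Markov's inequality,
\[
\Pr[u_i(A_i^K)\le0]\le2^\ell e^{-\alpha k\ell b/2}\le e^{-\ell}\le n^{-20}.
\]
For $i'\ne i$, the conditional mean of $u_{i'}(j)$ equals $\mu$ if $i'\notin K$, and is at most $\mu$ if $i'\in K$, since $i'$ did not attain the maximum.
Hoeffding's inequality gives $\Pr[u_{i'}(A_i^K)\ge0]\le e^{-\ell\mu^2/2}\le n^{-10}$.
We conclude by a union bound over $i$ and $i'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:po}]
Let $L=40\log n/\mu^2$ and $k=\min\{n,\lfloor m/L\rfloor\}$.
By increasing $C$, we can make $k$ exceed any given constant.
Fix $\lfloor n/k\rfloor$ disjoint coalitions of size $k$.
By Lemma~\ref{lem:coalition}, with high probability $A^K$ is envy-free for all of them.
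If $k=n$, then $A^N$ maximizes the total utility and we are done.

Otherwise, $m<(k+1)L$.
Say that $K$ \emph{covers} $M$ if every item has positive utility for some member of $K$.
In that case, $A^K$ is the unique fractional allocation maximizing the total utility of $K$.
Any other fractional allocation makes a member of $K$ worse off, so $A^K$ is fractionally Pareto optimal.

Let $p=\Pr_{X\sim\cD}[X\le0]<1$.
A given coalition covers $M$ with probability
\[
(1-p^k)^m\ge\exp\left(-2(k+1)p^kL\right).
\]
If $k>\sqrt n$, this is $1-o(1)$.
If $k\le\sqrt n$, it is at least $n^{-1/4}$ for large $C$, and we have at least $\lfloor\sqrt n\rfloor$ independent trials.
So with high probability one of our coalitions covers $M$, and the algorithm returns its allocation.
\end{proof}

To obtain the exact constants, we need to search among overlapping coalitions.

\begin{proof}[Proof of Theorem~\ref{thm:windows}(a)]
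Let $\varphi(\theta)=\log\E[e^{\theta\max\{X_1,\dots,X_k\}}]$.
This function is strictly convex and tends to infinity as $\theta\to\infty$, so it has a minimizer $\theta^*$ on $[0,\infty)$, and $\theta^*\varphi'(\theta^*)=0$.
For $\theta>\theta^*$, let $Q$ be the distribution on $[a,b]^k$ with density
\[
f(x)=\exp\left(\theta\max_ix_i-\varphi(\theta)\right)
\]
with respect to $\cD^k$.
It is invariant under permutations of the coordinates, and $\E_Q[\max_ix_i]=\varphi'(\theta)>0$.
For $J\subseteq[k]:=\{1,\dots,k\}$, let $f_J$ be the density of the marginal of $Q$ on $J$ with respect to $\cD^{|J|}$, and let $d_{|J|}=\E_Q[\log f_J]$ be the corresponding relative entropy.

As $\theta\downarrow\theta^*$, we have $d_k=\theta\varphi'(\theta)-\varphi(\theta)\to I_k$.
We may thus fix $\theta>\theta^*$ with $\lambda d_k<k$.
By the chain rule, $d_t-d_{t-1}$ is the expected relative entropy, with respect to $\cD$, of the law of $x_t$ given $x_1,\dots,x_{t-1}$.
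Convexity and symmetry show that this is nondecreasing in $t$.
Since $d_0=0$, we get $d_t\le td_k/k$, a form of Han's inequality.
Hence we can fix $\eta>0$ such that
\begin{equation}\label{eq:eta}
\lambda(d_t+\eta)<t\quad\text{for }1\le t\le k,\qquad\text{and}\qquad(1-\eta)\lambda I_1>k.
\end{equation}

For a $k\times m$ utility matrix, let $F_J$ be the product of $f_J$ over its columns.
Assign each column to the row in which it is largest, and call the matrix \emph{typical} if
\begin{itemize}
\item[(i)] each row receives at least $(1-\eta)m/k$ columns, and values its bundle positively and above the other $k-1$ bundles;
\item[(ii)] $F_J\le e^{m(d_{|J|}+\eta)}$ for every nonempty $J\subseteq[k]$.
\end{itemize}
Suppose that the columns are drawn independently from $Q$.
In expectation, a column contributes $\varphi'(\theta)/k>0$ to a row's value for its own bundle, and strictly less to its value for any other bundle.
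By the law of large numbers, the matrix is then typical with probability $\rho=1-o(1)$.

We now return to the actual utilities.
Fix $k$ disjoint groups of $\lfloor n/k\rfloor$ agents, and consider the coalitions $K$ with one agent from each group.
Let $w(K)$ be the value of $F_{[k]}$ on the matrix of $K$ if this matrix is typical, and $0$ otherwise.
Let $W$ be the average of $w(K)$ over all these coalitions.
Then $\E[W]=\E[w(K)]=\rho$.

If $K$ and $K'$ are disjoint, then $\E[w(K)w(K')]=\rho^2$.
Suppose instead that they agree exactly in the positions $J\ne\emptyset$, as is the case for an $O(n^{-|J|})$ fraction of the pairs.
Given the common rows, $w(K)$ and $w(K')$ are independent.
The conditional expectation of $w(K)$ is at most $F_J$, and it vanishes if (ii) fails for $J$.
Therefore, by \eqref{eq:eta},
\[
\E[w(K)w(K')]\le e^{m(d_{|J|}+\eta)}\,\E[w(K')]=o(n^{|J|}).
\]
Consequently $\E[W^2]\le\rho^2+o(1)$, and $W\ge1/2$ with high probability by Chebyshev's inequality.

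Let $W'$ be the contribution to $W$ from coalitions $K$ for which some agent outside $K$ values a bundle of $A^K$ positively.
The utilities of outsiders are independent of the matrix of $K$, so (i) and \eqref{eq:eta} give
\[
\E[W']\le nk\,e^{-I_1(1-\eta)m/k}=o(1).
\]
Thus $W>W'$ with high probability.
In that event, some $K$ has a typical matrix and no envious outsider, and $A^K$ is envy-free.
\end{proof}

To see that the intervals can be disjoint, let $\cD$ be uniform on $[-1,\delta]$.
Taking $\theta=1/\delta$ gives $I_1\ge\log(1/\delta)-1$.
Moreover, $I_1-\log k\le I_k<I_1$ for $k\ge2$, and $I_k$ is nonincreasing in $k$.
Thus, for $k\ge2$, the $k$th interval has positive length, and it ends before the next one begins whenever $I_1>(k+1)\log k$.
As $\delta\to0$, this holds for arbitrarily many $k$.

\section{Zero and Positive Mean}

We now prove Theorem~\ref{thm:zero} and complete the proofs of Theorems~\ref{thm:main} and~\ref{thm:uniform}.
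Throughout this section, we assume that $b\ge\gamma$.

\subsection{Non-Existence}

We first show that almost all bundles have a common size.
The union bound used here follows the non-existence proof for goods by \citet{MS20}.

\begin{lemma}\label{lem:structure}
Let $\mu\ge0$ and $m\le cn\log n/\log\log n$ for a sufficiently small constant $c$.
There is $h\le n^{1/10}$, with $h=O(\log n)$ if $m=O(n)$, such that the following holds with high probability.
For every envy-free allocation, there is an integer $0\le s\le2m/n$ such that at most $h$ bundles have more than $s$ items and at most $h$ bundles have fewer than $s$ items.
\end{lemma}

\begin{proof}
Let $R=\lfloor2m/n\rfloor$, let $p$ be the lower bound of Lemma~\ref{lem:sums}(c) for $s=R$, and set $h=4m\log n/(pn)$.
For small $c$ we have $p\ge n^{-1/20}$, so $h$ satisfies the stated bounds.

Fix an allocation for which there is an integer $0\le t\le R$ such that more than $h$ bundles have size at most $t$ and more than $h$ have size above $t$.
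There are at least $hn/2$ pairs $(i,i')$ with $|A_i|\le t<|A_{i'}|$.
For each pair, the event $u_i(A_{i'})>tb$ causes envy and has probability at least $p$.
These events are independent, so the allocation is envy-free with probability at most $e^{-phn/2}=n^{-2m}$.
As there are $n^m$ allocations, with high probability no allocation of this kind is envy-free.

Given an envy-free allocation, let $s$ be the least integer such that at least $n/2$ bundles have size at most $s$.
More than $n/2$ bundles have size at least $s$, so $s\le R$.
The claim follows by taking $t=s$ and, if $s\ge1$, also $t=s-1$.
\end{proof}

In the setting of Lemma~\ref{lem:structure}, let $T$ be the union of the bundles with more than $s$ items.
An agent with at most $s$ items values each of these bundles at most $sb\le s$.
Hence,
\begin{equation}\label{eq:T}
u_i(T)\le hs\quad\text{for all but at most $h$ agents $i$.}
\end{equation}

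\begin{lemma}\label{lem:positive}
Let $\mu>0$.
If $m\le c\Lambda_1$ for a sufficiently small constant $c$ and $(m\bmod n)\in[n/4,3n/4]$, then with high probability no envy-free allocation exists.
\end{lemma}

\begin{proof}
Consider an envy-free allocation as in Lemma~\ref{lem:structure}.
Since $sn\le m+hs=m+o(n)$, the assumption on the remainder gives $s\le\lfloor m/n\rfloor$, and so $|T|\ge m-sn\ge n/4$.
Define $Y_j=\sum_{i\in N}u_i(j)/(\sigma\sqrt n)$.
Summing over the agents and using \eqref{eq:T}, we get
\begin{equation}\label{eq:Y}
\sum_{j\in T}Y_j\le\frac{nhs+hm}{\sigma\sqrt n}=O(n^{2/3}).
\end{equation}

We show that, with high probability, no set of at least $n/4$ items satisfies \eqref{eq:Y}.
Write $Y_j=z+Z_j$, where the $Z_j$ are independent standardized sums.
Let $y=\min\{z,\log n\}$, $\zeta=1/(1+y)$, and $V_j=\max\{0,\zeta-y-Z_j\}$, so that $Y_j\ge\zeta-V_j$.
By Lemma~\ref{lem:be},
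\[
\E[V_j]=\int_{y-\zeta}^\infty\Phi(-t)\,dt+O(n^{-1/2})=O\left(\zeta^2e^{-y^2/2}+n^{-1/2}\right).
\]
We have $m\le cne^{y^2/2}/\zeta$ and $m\le n\log n$.
Hence $\E[\sum_{j\in M}V_j]\le\zeta n/16$ if $c$ is small enough.
Each $V_j$ is a $1$-Lipschitz function of $Z_j$, and so has variance at most $1$.
By Chebyshev's inequality, $\sum_{j\in M}V_j\le\zeta n/8$ with high probability.
In that event, every set $T$ of at least $n/4$ items has $\sum_{j\in T}Y_j\ge\zeta n/8=\Omega(n/\log n)$, contradicting \eqref{eq:Y}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Apply Lemma~\ref{lem:structure}, with $h=O(\log n)$.
Since $(n-h)s\le m\le2.2n$, we have $s\le2$.
We rule out each value of $s$ with high probability.

\medskip\noindent\underline{Case I}: $s=0$.
At least $n-h$ agents have empty bundles, and each of them has $u_i(M)\le0$.
However, by Lemma~\ref{lem:sums}(b), with high probability $\Omega(n)$ agents have $u_i(M)>0$.

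\medskip\noindent\underline{Case II}: $s=1$.
At least $n-2h$ agents hold one item each and do not envy one another.
\citet{MS21} showed that an envy-free assignment of this kind needs about $e$ times as many items as agents.
As we need a bound on the failure probability, we give a direct argument.
It uses their elimination procedure, which goes back to \citet{GSV19}.

Fix a set $N'$ of at least $n-2h$ agents.
Generate each agent's ranking as the order of first appearances in an infinite sequence of independent uniformly random items.
As long as some agent in $N'$ holds no item, let one such agent draw the next term of her sequence.
If the item has never been drawn, she holds it.
If another agent holds it, the item is deleted and both agents hold nothing.
If it has already been deleted, nothing happens.
At all times, the held items are those that have been drawn exactly once.

An item is deleted only when it is the favorite undeleted item of two agents.
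Therefore, if the agents of $N'$ can be given one item each without envy among them, none of those items is ever deleted.
The process must then stop almost surely, and at that time $|N'|\ge0.9n$ items have been drawn exactly once.

The draws are independent and uniform, and we may extend them to an infinite sequence.
After $t$ draws, the expected number of items drawn exactly once is $t(1-1/m)^{t-1}\le(1+o(1))m/e\le0.82n$.
For $t\le n^{3/2}$, McDiarmid's inequality shows that this number reaches $0.9n$ with probability $e^{-\Omega(\sqrt n)}$.
After $\lfloor n^{3/2}\rfloor$ draws, every item has been drawn at least twice, except with probability $e^{-\Omega(\sqrt n)}$.
A union bound over $t$ and the $n^{O(\log n)}$ choices of $N'$ rules out this case.

\medskip\noindent\underline{Case III}: $s=2$.
Here $m\ge2n-2h$, so the hypothesis forces $m>2n$.
Thus $T$ is nonempty, and $|T|\le m-2(n-2h)\le0.2n+4h$.

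If $|T|\le\sqrt n$, then some set of size between $3$ and $\sqrt n$ is worth at most $2b$ to all but $h$ agents.
By Lemma~\ref{lem:sums}(c), this has probability $e^{-\Omega(n)}$ for a fixed set, and there are only $e^{o(n)}$ such sets.

For a fixed set $T$ with $|T|>\sqrt n$, Lemma~\ref{lem:be} gives $\Pr[u_i(T)\le2h]=1/2+o(1)$.
So \eqref{eq:T} holds with probability at most $e^{-(\log2-o(1))n}$.
The number of sets of size at most $0.2n+4h$ is at most
\[
\exp\big((2.2\log2.2-2\log2-0.2\log0.2+o(1))\,n\big)\le e^{0.68n}.
\]
Since $\log2>0.69$, a union bound completes the proof.
\end{proof}

\subsection{Existence}

The key step is to select a bundle of prescribed size that is a chore for all of the relevant agents.
We solve a linear program and round its solution using discrepancy theory, an approach applied to the binary perceptron by \citet{LSZ25}.
Our setting has two additional features.
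The size of the bundle must be exact, which we arrange by choosing one item from each of $q$ pairs.
In addition, we will use only items of negative average utility, so the utilities for an item are exchangeable but not independent.

\begin{lemma}\label{lem:select}
For every $\kappa>0$, there is $C_\kappa\ge1$ with the following property.
Let $\delta\in(0,1]$, and let $X$ be an exchangeable random vector in $[-1,1]^n$ whose average coordinate $\bar X$ satisfies
\[
\bar X\le-\frac{\delta}{\sqrt n}\quad\text{always},\qquad\text{and}\qquad\E\left[\sum_{i=1}^n(X_i-\bar X)^2\right]\ge\kappa n.
\]
Let $X^1,Y^1,\dots,X^q,Y^q$ be independent copies of $X$, where $q\ge C_\kappa n/\delta$.
With high probability, one can choose a vector from each pair $\{X^j,Y^j\}$, in randomized polynomial time, so that every coordinate of the sum of the chosen vectors is at most $-\sqrt n$.
\end{lemma}

\begin{proof}
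Let $V$ be the set of unit vectors orthogonal to the all-ones vector $\ind$, and fix $v\in V$.
By exchangeability,
\[
\E[v\cdot X]=0\qquad\text{and}\qquad\E[(v\cdot X)^2]=\frac1{n-1}\,\E\left[\sum_i(X_i-\bar X)^2\right]\ge\kappa.
\]
We claim that $v\cdot X$ is subgaussian with an absolute constant.
Condition on the multiset of coordinates of $X$; the mean of $v\cdot X$ remains zero.
Reveal the coordinates in decreasing order of $|v_i|$.
Two outcomes for $X_i$ can be coupled by a transposition with a later coordinate, which changes $v\cdot X$ by at most $4|v_i|$.
Azuma's inequality thus gives $\Pr[|v\cdot X|\ge t]\le2e^{-t^2/32}$, as claimed.

In particular, $\xi=v\cdot(X^1-Y^1)$ satisfies $\E[\xi^2]\ge2\kappa$ and $\E[\xi^4]=O(1)$.
By H\"older's inequality, $\E|\xi|\ge\E[\xi^2]^{3/2}/\E[\xi^4]^{1/2}$.
Hence, for some $c_1>0$ depending only on $\kappa$,
\[
\E[\min\{v\cdot X^1,v\cdot Y^1\}]=-\tfrac12\,\E|\xi|\le-2c_1.
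\]
Define
\[
g(v)=\sum_{j=1}^q\min\{v\cdot X^j,v\cdot Y^j\}\qquad\text{and}\qquad H(v)=\sum_{j=1}^q\left(|v\cdot X^j|+|v\cdot Y^j|\right).
\]
Both are sums of independent subgaussian variables.
So there is a constant $C_1\ge c_1$ such that, for each fixed $v\in V$, we have $g(v)\le-c_1q$ and $H(v)\le C_1q$ except with probability $e^{-\Omega(q)}$.

Let $\eta=c_1/(2C_1)\le1/2$, and take an $\eta$-net of $V$ of size at most $(3/\eta)^n$.
If $C_\kappa$ is large, then with high probability both bounds hold throughout the net.
Since $H$ is a seminorm, $\sup_VH\le C_1q+\eta\sup_VH$, and so $\sup_VH\le2C_1q$.
As $|g(v)-g(v')|\le H(v-v')$, we obtain $g\le-c_1q+2\eta C_1q=0$ on $V$.
By positive homogeneity, $g(v)\le0$ for every $v$ orthogonal to $\ind$.

Any probability vector $y$ can be written as $\ind/n+v$ with $v$ orthogonal to $\ind$.
Taking $C_\kappa\ge C_0+1$, we therefore have
\[
\min_{x\in[0,1]^q}\ y\cdot\sum_{j=1}^q\left(x_jX^j+(1-x_j)Y^j\right)\le-\frac{q\delta}{\sqrt n}+g(v)\le-(C_0+1)\sqrt n.
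\]
By the minimax theorem, a single $x\in[0,1]^q$ makes every coordinate of this sum at most $-(C_0+1)\sqrt n$.
We find such an $x$ by linear programming, and round it by applying Lemma~\ref{lem:round} to the matrix with columns $X^j-Y^j$.
\end{proof}

For the next two lemmas, we have $m\le n\log^2n$.
Let $\tau=\log^2n/(\alpha n)$ and $\tau'=\tau\log^2n$.
Call item $j$ \emph{top} for agent $i$ if $u_i(j)\ge b-\tau$, and \emph{high} for her if $u_i(j)\ge b-\tau'$.
An item is top with probability at least $\log^2n/n$, and high with probability $O(\log^4n/n)$.
With high probability, the following hold:
\begin{itemize}
\item[(H1)] no two agents have three high items in common;
\item[(H2)] every agent has $O(\log^6n)$ high items.
\end{itemize}
Indeed, (H1) fails with probability at most $n^2m^3(\beta\tau')^6=o(1)$, and (H2) follows from the Chernoff bound.
Matching agents to top items and counting common items are techniques from \citet{MS20,MS25}.
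Algorithm~\ref{alg:select} combines them with Lemma~\ref{lem:select}.

\begin{algorithm}[ht]
\caption{Absorbing the Remainder (with parameters $\delta$ and $q$)}
\label{alg:select}
\begin{algorithmic}[1]
\State For $i<n$ and $j\in M$, let $w_i(j)=u_i(j)$ if $j$ is not high for $i$; otherwise, draw $w_i(j)$ afresh from $\cD$ conditioned on being below $b-\tau'$.
\State Call $j$ \emph{eligible} if $u_n(j)\ge\gamma/2$ and $\sum_{i<n}w_i(j)\le-\delta\sqrt{n-1}$.
\State Pair up the first $2q$ eligible items. Using Lemma~\ref{lem:select}, choose a set $T$ with one item from each pair such that $w_i(T)\le-\sqrt{n-1}$ for all $i<n$.
\State Give $T$ to agent $n$.
\State Split $M\setminus T$ into consecutive blocks of $n-1$ items, and match each block to agents $1,\dots,n-1$ so that each of them receives a top item.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:absorb}
Let $z=\max\{0,\mu\sqrt n/\sigma\}$.
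If $Cn(1+z)^2e^{z^2/2}\le m\le n\log^2n$ for a sufficiently large constant $C$, then Algorithm~\ref{alg:select}, with suitable parameters, finds an envy-free allocation with high probability.
\end{lemma}

\begin{proof}
Let $\delta=\sigma/(1+z)$ and $\kappa=1/(48\beta^2)$.
Let $q$ be the least integer with $q\ge C_\kappa n/\delta$ and $q\equiv m\pmod{n-1}$.
Then $n\le q=O(n(1+z))$, and for large $C$, the integer $r=(m-q)/(n-1)$ lies in $[3,\log^2n]$.

The values $w_i(j)$ are i.i.d., with mean at most $\mu$ and variance $\sigma^2+O(\tau')$.
They are also independent of the information about which items are top or high for which agents.
The bounds on $m$ imply that $(1+z)e^{z^2/2}\le\log^2n$.
By Lemma~\ref{lem:be}, the second condition for eligibility therefore has probability at least
\[
\Phi\left(-z-\frac1{1+z}\right)-O(n^{-1/2})=\Omega\left(\frac{e^{-z^2/2}}{1+z}\right)=\Omega\left(\frac1{\log^2n}\right).
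\]
The first condition holds independently with probability at least $\alpha\gamma/2$.
For large $C$, the expected number of eligible items is thus at least $4q$, and with high probability there are at least $2q$ of them.

Given the set of eligible items, their vectors $(w_i(j))_{i<n}$ are independent, identically distributed, and exchangeable.
Without conditioning, such a vector has empirical variance at least $\sigma^2/2$ except with probability $e^{-\Omega(n)}$, by Hoeffding's inequality.
We are conditioning on an event of probability $\Omega(1/\log^2n)$, so the expected empirical variance remains at least $\sigma^2/4\ge\kappa$.
Hence Lemma~\ref{lem:select} applies in dimension $n-1$, and $T$ is found with high probability.

The set $T$ depends only on $w$, $u_n$, and the coins used for rounding.
It is thus independent of which items are top for agents $1,\dots,n-1$.
By Lemma~\ref{lem:er}, with high probability all $r$ matchings exist.

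It remains to check envy-freeness.
Agent $n$ has utility at least $\gamma q/2>r$, so she envies no one.
An agent $i<n$ has utility at least $r(b-\tau)>0$.
By (H2), we have $u_i(T)\le-\sqrt{n-1}+O(\log^6n)<0$, so she does not envy agent $n$.
If she envied an agent $i'<n$, then each of the $r\ge3$ items of $A_{i'}$ would be worth more than $b-r\tau\ge b-\tau'$ to her.
These items would be high for both agents, contradicting (H1).
\end{proof}

For larger $m$, the methods developed for goods \citep{DGKPS14,MS20,MS21} adapt to our setting.

\begin{lemma}\label{lem:many}
If $m\ge5n\log n/\log\log n$, then a polynomial-time algorithm finds an envy-free allocation with high probability.
\end{lemma}

\begin{proof}
If $m>n\log^2n$, we use $A^N$.
With high probability, all bundles have size $(1+o(1))m/n$.
Given the allocation, an item has expected utility $b-O(1/n)$ for its owner and at most $\mu$ for any other agent.
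By Hoeffding's inequality, with high probability
\[
u_i(A^N_i)\ge(b-o(1))\frac mn\qquad\text{and}\qquad u_i(A^N_{i'})\le(\mu+o(1))\frac mn
\]
for all $i\ne i'$.
Since $b-\mu\ge1/(2\beta)$, the allocation is envy-free.

Otherwise, let $r=\lfloor m/n\rfloor$.
Split $M$ into $r$ blocks of size $n$ and one smaller block.
By Lemma~\ref{lem:er}, with high probability the items of each block can be matched to distinct agents for whom they are top.
Every agent then has $r$ or $r+1$ items, and utility at least $r(b-\tau)$.

Condition on which items are top for which agents.
This determines the allocation, and by (H1) we may assume that no two agents share three top items.
For $i\ne i'$, fix $r-2$ items of $A_{i'}$ that are not top for $i$.
Her utilities for them are independent, are at most $b$, and have density at most $2\beta$.
If $i$ envies $i'$, their sum exceeds $r(b-\tau)-3b\ge(r-2)b-2$.
As in Lemma~\ref{lem:sums}(a), this has probability at most $(4\beta)^{r-2}/(r-2)!\le n^{-3}$.
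A union bound over $i$ and $i'$ concludes the proof.
\end{proof}

We can now assemble our main results.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:uniform}]
The non-existence claims of Theorem~\ref{thm:uniform} follow from Lemmas~\ref{lem:few} and~\ref{lem:positive}.
Lemmas~\ref{lem:absorb} and~\ref{lem:many} together give existence in part (b), and also in part (a) when $m\ge Cn$.
When $\mu<0$ and $m\ge C\log n/\mu^2$, we apply Lemma~\ref{lem:coalition} with $k=\lceil4/(\alpha\gamma)\rceil$.
For a fixed distribution, $\Lambda=\Theta(\log n)$ if $\mu<0$ and $\Lambda=n$ if $\mu=0$, while $\Lambda_1=\Lambda_2=n\log n/\log\log n$ if $\mu>0$.
This gives Theorem~\ref{thm:main}.
\end{proof}

\section{Rare Goods}

In this section, we prove Theorem~\ref{thm:rare}.
Since $1/s<x<1/(s-1)$, we have
\[
nb^{s-1}=n^{\Omega(1)}\qquad\text{and}\qquad nb^s=n^{-\Omega(1)}.
\]
Both possible values of $\psi$ lie in $(0,x)$, and we may assume that $\eps$ is small enough that $\psi+\eps<x$ for both.
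Also, $\mu\le b-1/(2\beta)\le-1/(4\beta)$, and each utility is positive with probability between $\alpha b$ and $\beta b$.

\subsection{Non-Existence}

\begin{proof}[Proof of Theorem~\ref{thm:rare} (non-existence)]
Here $m\le n^x$ and $mb=o(1)$.
Call a nonempty set of items \emph{acceptable} if some agent has nonnegative utility for it, and \emph{small} if it has fewer than $s$ items.
Since $m<n$, every nonempty bundle in an envy-free allocation is acceptable to its owner.
By Lemma~\ref{lem:sums}(a), a fixed set of size $\ell$ is acceptable with probability at most $n(e\beta b)^\ell$.

We claim that with high probability, for every $t\ge1$ and every $t$ disjoint small sets, more than $2st$ agents value at least one of the sets positively.
For a fixed family, each agent does so independently with probability at least $\frac12\min\{1,t(\alpha b)^{s-1}\}$.
As $t\le m\le n^x$, the expected number of such agents is at least $tn^c$ for some constant $c>0$.
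The claim thus fails for this family with probability at most $e^{-tn^c/8}$.
There are at most $m^{st}$ families for each $t$, so the claim follows by a union bound.

Now consider an envy-free allocation with $t$ small bundles.
If $t\ge1$, each of the more than $2st$ agents given by the claim must have a nonempty bundle.
One of the following two cases applies.

\medskip\noindent\underline{Case I}: $m\le n^{(sx-1)/(s-1)-\eps}$.
A fixed item lies in an acceptable set of size at least $s$ with probability at most
\[
\sum_{\ell\ge s}m^{\ell-1}n(e\beta b)^\ell=O(nm^{s-1}b^s)=o(1).
\]
By Markov's inequality, with high probability fewer than $m/2$ items do so.
All other items must be in small bundles, and so $t\ge m/(2s)>0$.
There are then more than $2st\ge m$ nonempty bundles, which is impossible.

\medskip\noindent\underline{Case II}: $s$ does not divide $m$, and $m\le n^{x-1/(s+1)-\eps}$.
The expected number of acceptable sets of size greater than $s$ is $O(n(mb)^{s+1})=o(1)$, so with high probability there are none.
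Since $s$ does not divide $m$, we then have $t\ge1$.
As only $t$ agents own small bundles, some agent who values a small bundle positively owns a bundle of size $s$.
The union of these two bundles is acceptable and has size greater than $s$, a contradiction.
\end{proof}

\subsection{Existence}

\begin{proof}[Proof of Theorem~\ref{thm:rare} (existence)]
If $m\ge C\log n/b$ for a large constant $C$, we apply Lemma~\ref{lem:coalition} with $k=\lceil4/(\alpha b)\rceil\le n$.
Let $\eta=(1-x)/(4\beta(s+1))$.
It then suffices to treat the range
\begin{equation}\label{eq:range}
n^{\psi+\eps}\le m\le\eta\log n/b.
\end{equation}
Indeed, if $\eta\log n/b<m<C\log n/b$, we can split $M$ into $O(1)$ parts with sizes between $\eta\log n/(3b)$ and $\eta\log n/b$.
Each part satisfies \eqref{eq:range}, and we take the union of their envy-free allocations.

Assume \eqref{eq:range}.
Let $L_i=\{j\in M\mid u_i(j)\ge-sb\}$.
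Each item belongs to $L_i$ with some probability $p\in[\alpha b,\,\beta(s+1)b]$.
If $|S|\le s+1$ and $u_i(S)\ge0$, then $S\subseteq L_i$.

For $\ell\in\{s,s+1\}$, say that agent $i$ has \emph{type $\ell$} if $|L_i|=\ell$ and she values every item of $L_i$ positively.
Given the types, the agents' utilities remain independent across agents, and the set $L_i$ of an agent of type $\ell$ is a uniformly random $\ell$-subset of $M$.
The number $t_\ell$ of agents of type $\ell$ is binomial, with
\[
\E[t_\ell]=\Omega\left(n(mb)^\ell e^{-2pm}\right).
\]
If $mb\le1$, the exponential factor is $\Omega(1)$.
The lower bound in \eqref{eq:range} then gives $\E[t_s]\ge mn^{\Omega(1)}$, and also $\E[t_{s+1}]\ge n^{\Omega(1)}$ when $s$ does not divide $m$.
If $mb>1$, the same bounds hold, because our choice of $\eta$ gives $\E[t_\ell]=\Omega(n^{(1+x)/2})$ while $m\le n^{x+o(1)}$.
Moreover, $\E[t_s]\le n(\beta bm)^s=n^{-\Omega(1)}m^s$.
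Thus, with high probability,
\[
mn^{\Omega(1)}\le t_s=o(m^s)\qquad\text{and}\qquad t_{s+1}\ge\rho:=m\bmod s.
\]

We first deal with the remainder.
Give each of the first $\rho$ agents of type $s+1$ her set $L_i$.
As $m\to\infty$, these sets are disjoint with high probability.
Given the types, the probability that a particular one of them is contained in the set of another agent is at most the conditional expectation of $\sum_{i'\in N}\binom{|L_{i'}|}{s+1}/\binom m{s+1}$.
The unconditional expectation of this sum is $np^{s+1}=o(1)$.
So with high probability, each of these bundles has negative utility for everyone but its owner.
The set $M'$ of remaining items has size $m-\rho(s+1)$, which is divisible by $s$.

Next, call an $s$-subset of $M$ \emph{forbidden} if it is contained in $L_i$ for some agent $i$ who is not of type $s$.
Fix a set $R$ of $s-1$ items.
Except with probability $\exp(-n^{\Omega(1)})$, at most $2np^{s-1}$ agents satisfy $R\subseteq L_i$.
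Given these agents, each item outside $R$ lies in one of their sets independently with probability at most $2np^s=o(1)$.
By the Chernoff bound and a union bound, with high probability every such $R$ lies in at most $m/10$ forbidden sets.
The hypergraph $H$ of non-forbidden $s$-subsets of $M'$ then satisfies the degree condition of Lemma~\ref{lem:shamir}.

Finally, condition on the types and on the utilities of all agents not of type $s$; this determines $H$.
The sets $L_i$ of the $t_s$ agents of type $s$ are still independent and uniform.
Let $U$ be the family of sets that occur exactly once among them.
Each of these $t_s$ sets coincides with another with probability at most $t_s/\binom ms=o(1)$, so $|U|\ge t_s/2$ with high probability.
By symmetry, given its size, $U$ is a uniformly random family of $s$-subsets of $M$.
We can therefore couple $U$ so that, with high probability, it contains a family in which each $s$-subset appears independently with probability
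\[
\frac{t_s}{4\binom ms}\ge\frac{n^{\Omega(1)}}{m^{s-1}}.
\]
By Lemma~\ref{lem:shamir}, with high probability $H$ has a perfect matching consisting of members of $U$.

Give each set in this matching to the unique agent $i$ of type $s$ for whom it equals $L_i$.
She values it positively.
It is not contained in $L_{i'}$ for any other agent $i'$, so everyone else values it negatively.
The resulting allocation is exclusive, and hence envy-free.
\end{proof}

\section{Discussion}

We have determined the order of the threshold for envy-freeness under every fixed mixed PDF-bounded distribution.
The answer depends on the sign of the mean, and not on whether goods or chores are more numerous.
In particular, a distribution under which most items are mild goods and a few are severe chores can have a logarithmic threshold.
Our results also help to explain the divisibility obstacle for goods.
The obstacle persists when every large bundle is attractive to many agents, and it disappears once the remainder can be placed in a bundle that only one agent wants.

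Several quantitative questions remain.
We have not determined the constant in the linear threshold at mean zero, which is at least $2.2$ by Theorem~\ref{thm:zero}; our proofs suggest that it is governed by the capacity of a binary perceptron with a cardinality constraint.
We also leave open the factor of $1+z$ in Theorem~\ref{thm:uniform}(b), the endpoints of the intervals in Theorem~\ref{thm:windows}, and the case of integer $1/x$ in Theorem~\ref{thm:rare}.
In addition, our proof of the latter theorem does not provide an efficient algorithm in general.
Finally, if the agents' distributions differ, the means can have different signs for different agents, and it would be interesting to find the quantity that determines the threshold in that setting.

\end{document}
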